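# Exact Separation of Spatially Grouped Adversarial Anomalies From Low-Rank Backgrounds With Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank models for hyperspectral anomaly detection often group neighboring anomalous pixels. We quantify what grouping gains in noiseless separation. The image is $n\times n$, and its background has Gaussian factors with $r$ columns. The anomaly takes arbitrary values on unknown $\ell\times\ell$ tiles that fill at most a fraction $\rho$ of each row and column. Incoherence-based guarantees require $\rho\lesssim1/r$. With a nuclear norm on the background, we show that the usual mixed $\ell_2/\ell_1$ penalties, including automatic anomaly grouping, cannot exceed the order $r^{-1/2}$, however large the groups are. A convex penalty with a matrix-valued grouping map attains the order $\sqrt{\ell/r}$ for $\log n\le\ell\le r\le cn$, and no choice of its scale weights does better. A semidefinite program of polynomial size tolerates a constant fraction once $\ell\ge r^2\log n/n$ and $r\le n/16$. A lower bound for low-degree polynomials indicates that this group size is nearly the smallest possible for efficient methods. The recovery results extend to tensors with Gaussian t-product factors.

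**Index Terms**—Hyperspectral anomaly detection, automatic anomaly grouping, robust principal component analysis, exact recovery, sum of squares.

## I. Introduction

Many hyperspectral anomaly detectors split an image into a low-rank background and an anomaly of small support. Real targets cover several adjacent pixels, and recent models try to exploit this [1], [2]. Yu, Dai and Zhang [1] do so with an automatic anomaly grouping (AAG) penalty. Following Kuroda and Kitahara [3], it learns a partition of the pixels through a scalar latent map. Their experiments favor grouping, but they do not analyze whether it makes more anomalies separable from the background.

Existing separation theorems are mainly of two kinds. The first allows a constant fraction of corrupted entries but requires a random support [4], [5], which excludes contiguous objects. The second allows an arbitrary support [6]–[8]. For an incoherent background of rank $r$, the best guarantees of this kind known to us tolerate a fraction of order $1/r$ in each row and column. Block-diagonal backgrounds show that incoherence alone permits no more.

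This leaves two questions. Can a grouping penalty pass the $1/r$ limit for typical backgrounds? And how large must the groups be before an efficient method tolerates a constant fraction? We study both for noiseless data, allowing the positions and values of the anomaly to depend on the background. Our contributions are as follows.

- **Scalar grouping does not benefit from object size.** With the tensor nuclear norm on the background, AAG fails on one uniform square of side greater than $n/\sqrt r$. This holds for all parameters and every background of average slice rank $r$.
- **Matrix-valued grouping does.** For Gaussian factors and $\log n\le\ell\le r\le cn$, a convex program tolerates the fraction $c\sqrt{\ell/r}$. This order is optimal over all scale weights. A multiscale version selects the group sizes itself, under an additional local sparsity condition. The proof also raises the guarantee for ordinary principal component pursuit to $c/\sqrt{r\log n}$ in this model.
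- **Groups of side about $r^2/n$ allow a constant fraction.** For Gaussian factors with $r\le n/16$, a semidefinite program (SDP) of polynomial size achieves this when $\ell\ge r^2\log n/n$. When $\ell\le r^2/n^{1+\varepsilon}$, low-degree polynomials cannot even detect the anomaly.

Several ingredients come from earlier work. The multiscale nuclear norm is due to Ong and Lustig [9], whose recovery condition is stated through mutual coherences of the components. Our analysis uses an iteration in the style of Lyubarskii and Vershynin [10]. The order $r^{-1/2}$ also arises in finding sparse vectors in a subspace by linear programming [11]. The SDP combines the sum-of-squares approach to robust estimation [12], [13] with a block version of the fourth-moment certificate of [14]. The low-degree bound is a block analogue of that of Mao and Wein [15].

Section II fixes the model. Section III treats convex programs and Section IV the SDP. Section V concludes, and the proofs are in the appendices.

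## II. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The restrictions of $X$ to rows $I$, to columns $J$ and to a pixel set $R$ are $X_{I:}$, $X_{:J}$ and $X_R$. The *sign* of a matrix with compact singular value decomposition $U\Sigma V^*$ is $UV^*$. The letters $c,C$ denote positive absolute constants. *With high probability* means with probability $1-O(n^{-10})$.

Throughout, $n$ and $\ell\le n$ are powers of two. Cutting $[n]$ into consecutive intervals of length $\ell$ gives the *$\ell$-intervals*, and a product of two of them is an *$\ell$-tile*. A *line* is a row or a column.

**Definition 1 (grouped anomaly).** A matrix $E$ is *$(\ell,\rho)$-grouped* if it is supported on a family of $\ell$-tiles of which at most $\rho n/\ell$ meet any line.

Objects need not be aligned with the tiles. Any shape inside a square of side $a\ge\ell$ is $(\ell,3a/n)$-grouped.

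**Definition 2 (Gaussian factors).** A background has *Gaussian factors of width $r$* if $Z=\Gamma_1M\Gamma_2^\top$, where each of $\Gamma_1,\Gamma_2\in\mathbb R^{n\times r}$ has independent $N(0,1)$ entries. The two factors may be dependent, and $M$ is arbitrary.

We observe $H=Z+E$. The high-probability events in our recovery theorems depend only on $\Gamma_1$ and $\Gamma_2$, so they hold for all $M$ and $E$ simultaneously.

**Remark 1 (tensors).** Let $\mathcal Z=\mathcal X*\mathcal M*\mathcal Y^\top$ be a t-product with standard Gaussian $\mathcal X,\mathcal Y\in\mathbb R^{n\times r\times n_3}$, and take the Fourier transform along the third mode. Each slice of a factor is then a scaled real or complex standard Gaussian matrix. Hence the real and imaginary parts of each slice of $\mathcal Z$ have Gaussian factors of width $2r$. The transform does not enlarge the spatial support of the anomaly. Theorems 2 and 4 therefore apply to these matrices separately, with the failure probability multiplied by $n_3$.

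We use the following standard facts.

- **(F1)** [16] An $a\times b$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le\sqrt a+\sqrt b$. The events $\|G\|>\sqrt a+\sqrt b+t$ and $\sigma_{\min}(G)<\sqrt a-\sqrt b-t$ each have probability at most $e^{-t^2/2}$.
- **(F2)** [17] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(F3)** (Sudakov–Fernique [17]) Of two centered Gaussian processes, one whose increments all have smaller variance has smaller expected supremum.
- **(F4)** (Araki–Yamagami [18]) With $|X|=(X^\top X)^{1/2}$, one has $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$.
- **(F5)** (Matrix Chernoff [19]) Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le L$ and $\|\sum\mathbb EX_i\|\le1$. Then $\Pr(\|\sum X_i\|\ge t)\le N(e/t)^{t/L}$ for $t\ge e$.

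## III. Grouping Penalties With a Nuclear Norm Background

### A. Scalar Grouping Maps

For a nonempty family $\mathbb B$ of partitions of the pixels, let
$$\Psi(\mathcal E)=\min_{\mathcal B\in\mathbb B}\sum_{B\in\mathcal B}\sqrt{|B|}\,\|\mathcal E_B\|_F .$$
This covers the $\ell_{2,1}$ norm, the group norm of the true partition, and the AAG penalty $\Psi_{\boldsymbol\alpha}$ of [1] for every $\boldsymbol\alpha$. The tensor nuclear norm $\|\mathcal Z\|_*$ is the average nuclear norm of the Fourier slices. Up to a factor of two, it is the penalty induced by the factorization in [1] at $p=2$.

**Theorem 1.** *Let the Fourier slices of $\mathcal Z\in\mathbb R^{n\times n\times n_3}$ have average rank $r>0$. Let $\mathcal E$ carry one fixed nonzero spectrum on a square of side $a>n/\sqrt r$ and vanish elsewhere. Then, for every $\mathbb B$ and $\gamma\ge0$, the tensor $\mathcal Z$ is not a local minimizer of $\mathcal Z'\mapsto\|\mathcal Z'\|_*+\gamma\Psi(\mathcal Z+\mathcal E-\mathcal Z')$.*

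**Remark 2.** The penalty sees only pixel magnitudes. It therefore charges a uniform object as much as a patch of high-rank background, and the object is absorbed into the background. The theorem does not cover the nonconvex background penalties used in the experiments of [1].

### B. Matrix-Valued Grouping Maps

AAG is built on the identity $|e|=\inf_{\vartheta>0}(e^2/\vartheta+\vartheta)/2$. Giving each group a matrix in place of the scalar $\vartheta$ leads to
$$\|X\|_*=\inf_{\Theta\succ0}\tfrac12\big(\operatorname{tr}X^\top\Theta^{-1}X+\operatorname{tr}\Theta\big).$$
Let $r\ge\log n$ be a power of two, which can be arranged by adding columns to the factors. Give each $\ell$-tile $R$ with $\ell\le r$ the weight
$$\omega_R=\omega_\ell=\frac{\sqrt{r\max\{\ell,\log n\}}}{n}.$$
Define
$$\Omega(E)=\min\Big\{\sum_R\omega_R\|E^R\|_*:\ E=\sum_RE^R,\ \operatorname{supp}E^R\subseteq R\Big\},$$
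where $R$ runs over all tiles of side at most $r$. The minimization selects the positions and sizes of the groups. Let $\Omega_\ell$ be the same norm with $\ell$-tiles only.

**Definition 3.** A family $\mathcal F$ of disjoint tiles of side at most $r$ is *$c$-admissible* if, for every line $L$ and every tile $R$ of side at most $r$,
$$\sum_{F\in\mathcal F:\ F\cap L\ne\emptyset}\omega_F\le c,\qquad \sum_{F\in\mathcal F:\ F\subsetneq R,\ F\cap L\ne\emptyset}\omega_F\le\tfrac34\,\omega_R. \tag{1}$$

The second condition asks that a dense cluster of small tiles be counted as one larger tile.

**Theorem 2.** *There are absolute constants $c,\gamma>0$ with the following property. Let $Z$ have Gaussian factors of width $r$, where $r$ is a power of two and $\log n\le r\le cn$. With high probability:*

1. *If $E$ is supported on a $c$-admissible family, then $Z$ is the unique minimizer of $\|Z'\|_*+\gamma\,\Omega(H-Z')$.*
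2. *If $\ell\le r$ and $E$ is $(\ell,\rho)$-grouped with $\rho\le c\,\ell/\sqrt{r\max\{\ell,\log n\}}$, then $Z$ is the unique minimizer of $\|Z'\|_*+\gamma\,\Omega_\ell(H-Z')$.*

**Remark 3.** At $\ell=r$, both parts tolerate a constant fraction, even for rank proportional to $n$. At $\ell=1$, part 2 is principal component pursuit and tolerates $c/\sqrt{r\log n}$. By Theorem 1, scalar grouping improves on this by a factor of at most $O(\sqrt{\log n})$.

For powers of two $\ell\le h\le n$, let $A_{\ell,h}\subseteq[n]$ consist of the first $\ell$ indices of every $h$-interval. Let $E_{\ell,h}$ be the indicator matrix of $A_{\ell,h}\times A_{\ell,h}$. It is a periodic array of objects and is $(\ell,\ell/h)$-grouped.

**Theorem 3.** *Let $Z$ be any matrix of rank $r$, and let $E=E_{\ell,h}$ with $h\le\sqrt{\ell r}$. Define $\Omega'$ like $\Omega$, using any nonempty set of tile sides up to $n$ and any positive weights that depend only on the side. Then $Z$ is not the unique minimizer of $\|Z'\|_*+\Omega'(H-Z')$.*

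**Remark 4.** Let $\log n\le\ell\le r$ and $h\ge C\sqrt{\ell r}$. For the tiles of $E_{\ell,h}$, the first sum in (1) is at most $\sqrt{\ell r}/h$. The second is at most $\max\{2^{-1/2},\sqrt{\ell r}/h\}\,\omega_R$. Both programs in Theorem 2 thus recover this array. Their critical spacing is therefore of order $\sqrt{\ell r}$, which corresponds to $\rho\asymp\sqrt{\ell/r}$.

## IV. Separation by Semidefinite Programming

### A. The Relaxation and Its Guarantee

Fix $\ell$, put $m=n/\ell$, and let $I$ range over the $\ell$-intervals.

**Definition 4.** For $\mu\ge1$, an orthogonal projector $P$ on $\mathbb R^n$ is *$\mu$-spread* if
$$q_P(X)=\frac\mu m\|X\|_F^4-\sum_I\|(PX)_{I:}\|_F^4$$
is a sum of squares of polynomials in the entries of $X\in\mathbb R^{n\times n}$.

Consider the following system. Its unknowns are a matrix $E'$, symmetric matrices $P',Q'$, a grouping variable $w_R$ for each $\ell$-tile, and two $n^4\times n^4$ matrices $N_1,N_2$:
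$$\begin{gathered}
w_R^2=w_R,\qquad (1-w_R)E'_R=0,\qquad \sum_{R\cap L\neq\emptyset}w_R\le\rho m\ \text{ for each line }L,\\
P'^2=P',\qquad Q'^2=Q',\qquad P'(H-E')=H-E'=(H-E')Q',\\
q_{P'}(X)=\|N_1\operatorname{vec}(X)^{\otimes2}\|^2,\qquad q_{Q'}(X)=\|N_2\operatorname{vec}(X)^{\otimes2}\|^2 .
\end{gathered}\tag{2}$$
The last two equations are imposed on each coefficient in $X$.

The relaxation of degree $d_0$ asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d_0$ in the unknowns, with $\tilde{\mathbb E}1=1$. It must vanish on multiples of the equations. It must be nonnegative on squares, and on squares times the slack of an inequality. For fixed $d_0$, this is an SDP of size $n^{O(1)}$.

**Theorem 4.** *There is an absolute constant $d_0$ such that the following hold.*

1. *Suppose the column and row spaces of $Z$ lie in the ranges of $\mu$-spread projectors, and $E$ is $(\ell,\rho)$-grouped with $0<\rho<1/(32\mu^3)$. Then the relaxation is feasible, and every feasible point satisfies $\tilde{\mathbb E}E'=E$.*
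2. *If $Z$ has Gaussian factors of width $r\le n/16$ and $\ell\ge r^2\log n/n$, then with high probability the hypothesis on $Z$ holds with an absolute constant $\mu$. An absolute constant fraction $\rho$ is then tolerated.*

**Remark 5.** For $r\le\sqrt{n/\log n}$ one may take $\ell=1$, so no grouping is needed. Beyond that range, groups of side $\ell$ multiply the permitted rank by $\sqrt\ell$.

### B. Computational Limit

Let $\mathbb P_0$ be the law of the clean image $H=\Gamma_1\Gamma_2^\top$ with independent Gaussian factors of width $r$. Let $\mathbb P_1$ be the law of $H=\Gamma_1'\Gamma_2'^\top+v_1v_2^\top$ with independent Gaussian factors of width $r-1$. Independently on each $\ell$-interval, each $v_i$ has independent $N(0,1/p)$ entries with probability $p$ and is zero otherwise.

**Theorem 5.** *Let $\eta=2d\sqrt{n\ell}/(p^2r)\le1/2$. Every polynomial $f$ of degree at most $d$ in the entries of $H$ satisfies*
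$$|\mathbb E_1f-\mathbb E_0f|\le3\eta\sqrt{\operatorname{Var}_0f}.$$

**Remark 6.** Fix $\rho\in(0,1)$ and $\varepsilon>0$, set $p=\rho/2$, and let $r\le n$ and $\ell\le r^2/n^{1+\varepsilon}$. Then $v_1v_2^\top$ is nonzero and $(\ell,\rho)$-grouped with probability tending to one. Any exact separator would therefore distinguish the two laws. Yet $\eta\to0$ for degrees up to $n^{\varepsilon/4}$. Such bounds are standard evidence of computational hardness [20], but they do not prove it for all efficient algorithms.

**Remark 7.** The obstruction is not one of identifiability. Let $r\le cn$ and $\rho\le c$, and let $P,Q$ project onto the ranges of $\Gamma_1,\Gamma_2$. By (F1) and a union bound over supports, with high probability $\|Px\|^2$ and $\|Qx\|^2$ are at most $\|x\|^2/3$ for all $2\rho n$-sparse $x$. Take a second decomposition with a $(1,\rho)$-grouped anomaly, whose projectors $P',Q'$ have the same property. The difference $\Delta$ of the backgrounds satisfies $(\mathrm{Id}-P)\Delta(\mathrm{Id}-Q')=0$. Hence
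$$\|\Delta\|_F^2\le\|P\Delta\|_F^2+\|\Delta Q'\|_F^2\le\tfrac23\|\Delta\|_F^2,$$
so $\Delta=0$.

## V. Conclusions

For noiseless data and Gaussian factors of width $\log n\le r\le cn$, the group size needed to tolerate a constant fraction of adversarial anomalies depends on the method. Identifiability needs no grouping. The SDP succeeds at side $r^2\log n/n$, which nearly matches the low-degree bound. Nuclear norm grouping needs side of order $r$. Scalar grouping with a nuclear norm background remains limited to the fraction $r^{-1/2}$.

The constants are not optimized, and the SDP is too large for practical images. Noise, and backgrounds that are not spread, remain to be studied.

## Appendix A: Proofs of Theorems 1 and 3

**Proof of Theorem 1.** By Cauchy–Schwarz, the norm of each partition lies between $\|\cdot\|_{2,1}$ and $n\|\cdot\|_F$. Thus $\Psi\ge\|\cdot\|_{2,1}$, and $\Psi$ is homogeneous and $n$-Lipschitz.

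Suppose $\mathcal Z$ is a local minimizer. Let $\mathcal D$ be the real tensor whose Fourier slices are the signs of those of $\mathcal Z$. Then $\|\mathcal D\|_F=\sqrt r$, and $\|\mathcal Z-t\mathcal D\|_*=\|\mathcal Z\|_*-tr$ for small $t>0$. Comparison with $\mathcal Z-t\mathcal D$ gives $\gamma\ge\sqrt r/n$.

Comparison with $\mathcal Z+t\mathcal E$ gives $\gamma\Psi(\mathcal E)\le\|\mathcal E\|_*$. If $s$ is the spectrum, then $\Psi(\mathcal E)\ge a^2\|s\|$, while Parseval's identity gives $\|\mathcal E\|_*\le a\|s\|$. Hence $a\le1/\gamma\le n/\sqrt r$, a contradiction. ∎

**Proof of Theorem 3.** Suppose $Z$ is a minimizer, and let $D$ be its sign. Comparison with $Z-tD$ gives $\Omega'(D)\ge r$. Let $k$ be a permitted side, with weight $\lambda_k$. Summing over the $k$-tiles gives $\sum_R\|D_R\|_*\le\sqrt{\min\{k,r\}}\,(n/k)\sqrt r$. Therefore
$$\lambda_k\ge\sqrt{k\max\{k,r\}}/n .$$

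Put $Y=hE/(n\ell)$, and let $R$ be a $k$-tile. If $k\ge h$, then $\|Y_R\|=k/n$. If $k\le h$, then $\|Y_R\|\le(h/n)\min\{k/\ell,1\}\le\sqrt{kr}/n$. In both cases $\|Y_R\|\le\lambda_k$. It follows that $\Omega'(E)\ge\langle Y,E\rangle=n\ell/h=\|E\|_*$. So $Z+E$ is also a minimizer. ∎

## Appendix B: Proof of Theorem 2

Put $\tau=r/n=\omega_r$. The dual norm of $\Omega$ is $\|Y\|_\square=\max_R\|Y_R\|/\omega_R$. The usual least-squares certificate can be too large in this norm on some tiles. The next three lemmas remove the excess at a small cost in spectral norm. Let $\Gamma$ be an $n\times r$ standard Gaussian matrix.

**Lemma 1.** *For every nonempty bounded set $\mathbb X\subset\mathbb R^{n\times r}$,*
$$\mathbb E\sup_{X\in\mathbb X}\|\Gamma^\top X\|_*\le4\,\mathbb E\sup_{X\in\mathbb X}\langle\Gamma,X\rangle+3\sqrt r\sup_{X\in\mathbb X}\|X\|_* .$$

*Proof.* The left side is $\mathbb E\sup\langle\Gamma,XW\rangle$, taken over $X\in\mathbb X$ and $r\times r$ matrices with $\|W\|\le1$. Since $\|X'B\|_F=\||X'|B\|_F$ for all $B$, (F4) gives
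$$\begin{aligned}\|XW-X'W'\|_F&\le\|X-X'\|_F+\||X'|(W-W')\|_F\\&\le(1+\sqrt2)\|X-X'\|_F+\||X|W-|X'|W'\|_F .\end{aligned}$$
By (F3), we may compare with the process $4\langle\Gamma,X\rangle+\sqrt2\langle G,|X|W\rangle$, where $G$ is an independent $r\times r$ standard Gaussian matrix. Finally, $\langle G,|X|W\rangle\le\|G\|\|X\|_*$ and $\mathbb E\|G\|\le2\sqrt r$. ∎

**Lemma 2.** *Let $P$ project onto the range of $\Gamma$, with $\log n\le r\le n/16$. With high probability:*

- *(a) $\|P_{I:}\|\le C\sqrt\tau$ for all $r$-intervals $I$.*
- *(b) $\|P_{I\times I'}\|\le C\omega_\ell$ for all distinct $\ell$-intervals $I,I'$ with $\ell\le r$.*
- *(c) Whenever $\|Y\|\le\sqrt\tau$, we have $PY=A+G$ with $\|A\|_\square\le C$ and $\|G\|\le C\tau$.*
- *(d) Whenever $\|Y_{:J}\|\le\sqrt\tau$ for all $r$-intervals $J$, we have $PY=A+G$ with $\|A\|_\square\le C$ and $\|G\|\le C\sqrt\tau$.*

*Proof.* (a) By (F1), with high probability $\sigma_{\min}(\Gamma)\ge\sqrt n/2$ and $\|\Gamma_{I:}\|\le C\sqrt r$ for all $I$.

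(b) Fix orthogonal unit vectors $x,y$. Given $\|Px\|$, the component of $Px$ orthogonal to $x$ has a uniformly random direction. Hence $|y^\top Px|>t\|Px\|/\sqrt{n-1}$ has probability at most $2e^{-t^2/2}$. Take $t=C\sqrt{\max\{\ell,\log n\}}$. A union bound over all pairs of intervals, and over $1/4$-nets of size $9^\ell$ of the two unit spheres, combines with (a) to give the claim.

(c) Define
$$\mathbb X=\{X\in\mathbb R^{n\times n}:\sqrt r\|X\|_*+(n/\sqrt r)\Omega(X)\le1\},\qquad \xi=\sup_{X\in\mathbb X}\|\Gamma^\top X\|_* .$$
We first show $\mathbb E\xi\le C$ by compressing $X$ to $r$ columns.

Let $\Phi\in\mathbb R^{n\times r}$ be independent of $\Gamma$, with independent $N(0,1/r)$ entries. For $X\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{r\times n}$,
$$(\mathbb E\|X\Phi\|_*^2)^{1/2}\le\|X\|_*,\qquad \mathbb E\|B\Phi\|_*\ge\tfrac12\|B\|_* . \tag{3}$$
The first bound is the triangle inequality applied to the singular value decomposition of $X$. For the second, let $\Sigma$ be the diagonal matrix of singular values of $B$, and let $G_0$ be $r\times r$ with independent $N(0,1/r)$ entries. Then $\|B\Phi\|_*$ has the law of $\|\Sigma G_0\|_*$, which is at least $\operatorname{tr}\Sigma(G_0G_0^\top)^{1/2}$. By rotation invariance, $\mathbb E(G_0G_0^\top)^{1/2}=a\,\mathrm{Id}$ for a scalar $a$. Since $\mathbb E\operatorname{tr}G_0G_0^\top=r$ and $\mathbb E\operatorname{tr}(G_0G_0^\top)^2=2r+1$, Hölder's inequality gives $a\ge1/\sqrt3$.

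Now let
$$\zeta=\sup\{\|\Gamma^\top X\Phi\|_*:\ (n/\sqrt r)\Omega(X)\le1,\ \sqrt r\|X\Phi\|_*\le1\}.$$
For $X\in\mathbb X$ we have $\|\Gamma^\top X\Phi\|_*\le\zeta\,(1+\sqrt r\|X\Phi\|_*)$. By (3) and Cauchy–Schwarz, $\xi\le4(\mathbb E_\Phi\zeta^2)^{1/2}$.

Given $\Phi$, the variable $\zeta$ is $r^{-1/2}$-Lipschitz in $\Gamma$, so its variance is at most one. By Lemma 1, its mean is at most $4\,\mathbb E_\Gamma\nu+3$, where
$$\nu=\frac{\sqrt r}{n}\|\Gamma\Phi^\top\|_\square=\max_{I\times J}\frac{\|\Gamma_{I:}\Phi_{J:}^\top\|}{\sqrt{\max\{|I|,\log n\}}}.$$
For an $\ell$-tile, the numerator is at most $\|\Gamma_{I:}O_J\|\,\|\Phi_{J:}\|$, where $O_J$ is an orthonormal basis of the range of $\Phi_{J:}^\top$. The matrix $\Gamma_{I:}O_J$ is $\ell\times\ell$ standard Gaussian. There are at most $2n^2$ tiles, so (F1) gives $\Pr(\nu>(2+u)^2)\le4n^{2-u^2/2}$. Thus $\mathbb E\nu^2\le C$, and so $\mathbb E\xi\le C$.

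The variable $\xi$ is also $r^{-1/2}$-Lipschitz, and $r\ge\log n$. By (F2), $\xi\le C$ with high probability. Then, for $\|Y\|\le\sqrt\tau$ and all $X$,
$$\langle PY,X\rangle\le\sqrt\tau\,\|PX\|_*\le2\sqrt{\tau/n}\,\|\Gamma^\top X\|_*\le C\big(\tau\|X\|_*+\Omega(X)\big).$$
The right side is the support function of the set of sums $A+G$ allowed in (c). So $PY$ lies in that set.

(d) Apply (c) to each $Y_{:J}$ padded with zeros, and restrict both summands to the columns $J$. Then concatenate the results. Every tile lies within the columns of one $J$, so $\|A\|_\square\le C$. Moreover, $\|G\|\le\sqrt{n/r}\cdot C\tau=C\sqrt\tau$. ∎

From now on, assume Lemma 2 holds for the projectors $P,Q$ onto the ranges of $\Gamma_1,\Gamma_2$. Define
$$\Pi Y=PY+(\mathrm{Id}-P)YQ,\qquad \Pi^\perp Y=(\mathrm{Id}-P)Y(\mathrm{Id}-Q),$$
and let $T^\perp$ be the range of $\Pi^\perp$. With $I$ ranging over the $r$-intervals, set
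$$\|Y\|_b=\tau^{-1/2}\max_I\max\{\|Y_{I:}\|,\|Y_{:I}\|\}.$$
Then $\|Y\|\le\|Y\|_b\le\tau^{-1/2}\|Y\|$. By (a), also $\|PYQ\|_b\le C\|Y\|$.

**Lemma 3.** *If $\tau$ is below an absolute constant, then for every $Y$ there is a matrix $\Lambda(Y)$ with*
$$\Lambda(Y)-\Pi Y\in T^\perp,\qquad\|\Lambda(Y)\|_\square\le C\|Y\|_b,\qquad\|\Lambda(Y)-\Pi Y\|\le C\sqrt\tau\|Y\|_b .$$

*Proof.* Let $\|Y\|_b=1$. By (a), $\|((\mathrm{Id}-P)Y)_{I:}\|\le C\sqrt\tau$ for all $r$-intervals $I$. Part (d) and its transpose give $\Pi Y=A_1+G_1$ with $\|A_1\|_\square\le C$ and $\|G_1\|\le C\sqrt\tau$. Part (c) and its transpose give $\Pi G_1=A_2+G_2$ with $\|A_2\|_\square\le C$ and $\|G_2\|\le C\tau$. Hence
$$A_1+A_2=\Pi Y-\Pi^\perp(G_1+G_2)-\Pi G_2,\qquad\|G_2\|_b\le C\sqrt\tau\le\tfrac12 .$$
Repeat with $G_2$ in place of $Y$, and sum the geometric series. ∎

**Proof of Theorem 2.** Write $f$ for $\Omega$ in part 1 and for $\Omega_\ell$ in part 2. Its dual norm $\|\cdot\|_\circ$ is at most $\|\cdot\|_\square$. Let $\mathcal F$ be the family of tiles supporting $E$, let $S$ be their union, and let $A_S$ denote $A$ set to zero off $S$. In both parts, $\mathcal F$ satisfies the first inequality of (1).

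*Step 1: a block Schur test.* Let $B$ be a sum of blocks on tiles $F=I_F\times J_F$, with norms at most $\omega_F$. Suppose the weights of the tiles meeting any row sum to at most $\alpha$, and those meeting any column to at most $\alpha'$. For unit vectors $x,y$, Cauchy–Schwarz gives
$$x^\top By\le\sum_F\omega_F\|x_{I_F}\|\|y_{J_F}\|\le\sqrt{\alpha\alpha'}. \tag{4}$$

*Step 2: a contraction.* We claim that for every $A$ there is an $A^+$ with
$$A^+-A_S\in T^\perp,\qquad\|A^+\|_\circ+\|A^+-A_S\|\le C\sqrt c\,\|A\|_\circ . \tag{5}$$
Let $\|A\|_\circ=1$ and $B=A_S$.

In part 1, consider the rows of one $r$-interval. Within them, each column meets total weight at most $\omega_r=\tau$, by (1). Then (4) and its transpose give $\|B\|_b\le\sqrt c$. Take $A^+=\Lambda(B)$.

In part 2, (4) gives $\|B\|\le c$. Take $A^+=PB+BQ-\Lambda(PBQ)$. Then
$$A^+-B=-\Pi^\perp B-\big(\Lambda(PBQ)-PBQ\big)$$
lies in $T^\perp$ and has norm at most $Cc$. Also $\|\Lambda(PBQ)\|_\circ\le Cc$. By Lemma 2(a) and (b), for each $\ell$-tile $I\times J$,
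$$\|(PB)_{I\times J}\|\le\omega_\ell\sum_{I':\,I'\times J\in\mathcal F}\|P_{I\times I'}\|\le C(\tau+c)\,\omega_\ell .$$
Here the term $I'=I$ is bounded by $\|P_{I:}\|^2\le C\tau$. The same estimate holds for $BQ$. Since $\tau\le c$, this proves (5).

*Step 3: the certificate.* Fix $\Delta\ne0$, and let $D=PDQ$ be the sign of $Z$. Put $A_0=\Lambda(D-\epsilon\Delta)$. For small $c$ and small $\epsilon>0$, Lemma 3 gives an absolute constant $K\ge1$, independent of $c$, such that
$$\|A_0\|_\circ\le K,\qquad A_0=D-\epsilon\Delta+W_0,\qquad W_0\in T^\perp,\qquad\|W_0\|\le\tfrac12 .$$
Set $\gamma=16K$, and choose $c$ so that the factor in (5) is at most $1/(68K)$.

Choose $V$ with $\|V\|_\circ\le\gamma$ and $\langle V,E\rangle=\gamma f(E)$. Define $A_1=(A_0-V)^+$ and $A_{t+1}=A_t^+$ for $t\ge1$. Put
$$A=\sum_{t\ge0}A_t,\qquad Y=A+(V-A)_S .$$
Rearranging,
$$Y=A_0+\big[A_1-(A_0-V)_S\big]+\sum_{t\ge1}\big[A_{t+1}-(A_t)_S\big].$$
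Since $\|A_0-V\|_\circ\le17K$, (5) shows that the brackets lie in $T^\perp$ and have total spectral norm at most $1/2$. It also gives $\|A\|_\circ\le2K$. Thus $Y=D+W-\epsilon\Delta$ with $W\in T^\perp$ and $\|W\|\le1$. In particular, $\|D+W\|\le1$.

Next we check that $\|Y\|_\circ\le\gamma$. Let $R$ be a tile used by $f$. If $R$ lies in a member of $\mathcal F$, then $Y_R=V_R$. Otherwise, in part 1, (1) and (4) give
$$\|Y_R\|\le\big(2K+\tfrac34\cdot18K\big)\omega_R\le\gamma\,\omega_R .$$
In part 2 such a tile misses $S$, so $Y_R=A_R$.

Finally, $Y=V$ on $S$, so $\langle Y,E\rangle=\gamma f(E)$. Therefore
$$\begin{aligned}\|Z+\Delta\|_*+\gamma f(E-\Delta)&\ge\langle D+W,Z+\Delta\rangle+\langle Y,E-\Delta\rangle\\&=\|Z\|_*+\gamma f(E)+\epsilon\|\Delta\|_F^2 .\end{aligned}$$
Hence $Z$ is the unique minimizer. ∎

## Appendix C: Proof of Theorem 4

**Part 1.** Let $P,Q$ be the spread projectors of $Z$. The true decomposition solves (2), and evaluation at it is a feasible point.

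For polynomials, write $g\preceq g'$ if $g'-g$ is a sum of squares, squares times slacks, and multiples of the equations in (2). Every such relation below has degree bounded by an absolute constant, which we take as $d_0$. Cauchy–Schwarz holds in this sense by Lagrange's identity. If $g\preceq g'$ and both are sums of squares, then $g^2\preceq g'^2$.

Put $\delta=\sqrt{2\mu\rho}$ and $\Delta=E'-E$. Let $s_R=1$ on the tiles supporting $E$, and $s_R=w_R$ elsewhere. Modulo (2), $s_R^2=s_R$ and $\Delta_R=s_R\Delta_R$. Along each line, $\sum s_R\preceq2\rho m$.

Let $X$ be $\Delta_{:J}$ or $(\Delta_{J:})^\top$ for an $\ell$-interval $J$, and let $s_I$ be the variables of its $m$ blocks. Let $O$ be any of $P,Q,P',Q'$, and put $a=\sum_Is_I\|(OX)_{I:}\|_F^2$. Cauchy–Schwarz and the spread condition give
$$a^2\preceq2\rho m\sum_I\|(OX)_{I:}\|_F^4\preceq\delta^2\|X\|_F^4 .$$
Modulo (2), $\|OX\|_F^2=\sum_I\langle X_{I:},s_I(OX)_{I:}\rangle$. Hence
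$$\|OX\|_F^4\preceq\|X\|_F^2\,a\preceq\frac\delta2\|X\|_F^4+\frac{a^2}{2\delta}\preceq\delta\|X\|_F^4 . \tag{6}$$

Define $\mathsf R=\sum_I\|\Delta_{I:}\|_F^4$ and $\mathsf C=\sum_J\|\Delta_{:J}\|_F^4$. Since $\Delta=Z-(H-E')$, we have $(\mathrm{Id}-P)\Delta(\mathrm{Id}-Q')=0$ modulo (2). Thus
$$\|\Delta_{I:}\|_F^2=\|\Delta_{I:}Q'\|_F^2+\|(P\Delta)_{I:}(\mathrm{Id}-Q')\|_F^2\preceq\|\Delta_{I:}Q'\|_F^2+\|(P\Delta)_{I:}\|_F^2 . \tag{7}$$
Apply the spread condition to $P\Delta$, then Cauchy–Schwarz, then (6):
$$\sum_I\|(P\Delta)_{I:}\|_F^4\preceq\frac\mu m\|P\Delta\|_F^4\preceq\mu\sum_J\|P\Delta_{:J}\|_F^4\preceq\mu\delta\,\mathsf C .$$
Squaring (7), summing over $I$ and using (6) again gives $\mathsf R\preceq2\delta\mathsf R+2\mu\delta\mathsf C$. The same argument with $P'$ and $Q$ gives $\mathsf C\preceq2\delta\mathsf C+2\mu\delta\mathsf R$.

The hypothesis implies $2\delta(1+\mu)<1$, so $\tilde{\mathbb E}(\mathsf R+\mathsf C)=0$. Hence $\tilde{\mathbb E}\Delta_{ij}^4=0$ for all $i,j$. Two applications of Cauchy–Schwarz give $\tilde{\mathbb E}\Delta=0$.

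**Part 2.** Let $\Gamma$ be either factor, and put $B_I=\Gamma_{I:}^\top\Gamma_{I:}$. Let $\phi=\sum_{i\le r}e_i\otimes e_i$, and let $\mathsf S$ swap the two tensor factors. Wick's formula gives
$$\sum_I\mathbb E\,B_I\otimes B_I=n\ell\,\mathrm{Id}+n(\mathsf S+\phi\phi^\top)\preceq N:=2n\ell\,\mathrm{Id}+n\phi\phi^\top .$$
By (F1), with high probability $\|B_I\|\le b:=C(\ell+r+\log n)$ for all $I$, and $\sigma_{\min}(\Gamma)\ge\sqrt n/2$. We claim that, with high probability,
$$\sum_IB_I\otimes B_I\preceq CN . \tag{8}$$
If $\ell\ge r+\log n$, this follows from $mb^2\le Cn\ell$. Otherwise $b^2\log n\le Cn\ell$, by the hypothesis on $\ell$. The independent matrices
$$N^{-1/2}(B_I\otimes B_I)N^{-1/2}\,\mathbf 1\{\|B_I\|\le b\}$$
then have norm at most $C/\log n$, and (F5) proves (8).

Write $PX=\Gamma Y$ with $Y=\Gamma^\dagger X$, and let $y_i$ be the columns of $Y$. Evaluate (8) at $y_i\otimes y_j$ and sum over $i,j$. This gives
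$$\sum_I\|(PX)_{I:}\|_F^4\preceq Cn\ell\|Y\|_F^4+Cn\sum_{i,j}\langle y_i,y_j\rangle^2\preceq Cn\ell\|Y\|_F^4\preceq\frac Cm\|X\|_F^4 .$$
Each difference here is a sum of squares in $X$, as Definition 4 requires. ∎

## Appendix D: Proof of Theorem 5

Write $H=B_1B_2^\top$, and stack $B_1,B_2$ into $B\in\mathbb R^{2n\times r}$. Under $\mathbb P_0$, the matrix $B$ is standard Gaussian. Under $\mathbb P_1$, take $B_i=[\Gamma_i',v_i]\,O$ with a common uniformly random orthogonal matrix $O$. Then the rows are conditionally independent with law $N(0,\mathrm{Id}+\theta uu^\top)$. Here $u$ is a uniform unit vector, and $\theta\in\{-1,1/p-1\}$ is drawn independently for each of the $2m$ blocks of $\ell$ rows. Note that $\mathbb E\theta=0$ and $|\theta|\le1/p$.

The polynomial $f$ has degree at most $2d$ in $B$. Expanding it in orthonormal Hermite polynomials $h_\alpha$ gives
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\sum_{1\le|\alpha|\le2d}(\mathbb E_1h_\alpha)^2 . \tag{9}$$

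For one row $x$, we have $\mathbb E\,e^{\langle y,x\rangle-\|y\|^2/2}=e^{\theta\langle y,u\rangle^2/2}$. So $\mathbb Eh_\alpha(x)$ vanishes for odd $|\alpha|$, and it equals $\theta^k(2k)!\,u^\alpha/(2^kk!\sqrt{\alpha!})$ for $|\alpha|=2k$. For two parameter pairs $(\theta,u)$ and $(\theta',u')$, the coefficient vectors of degree $2k$ therefore have inner product
$$4^{-k}\binom{2k}k\big(\theta\theta'\langle u,u'\rangle^2\big)^k .$$
This is the $k$th term of the series $(1-\theta\theta'z)^{-1/2}$ at $z=\langle u,u'\rangle^2$.

Multiply over the rows and average over two independent copies of the parameters. With $[z^k]$ denoting the coefficient of $z^k$, we obtain
$$\sum_{|\alpha|=2k}(\mathbb E_1h_\alpha)^2=\mathbb E\langle u,u'\rangle^{2k}\cdot[z^k]\,g(z)^{2m},\qquad g(z)=\sum_{j\ge0}\binom{\ell/2+j-1}j(\mathbb E\theta^j)^2z^j .$$
The coefficients of $g$ are nonnegative, the linear one is zero, and the $j$th is at most $(\ell/p^2)^j$. At $z_0=p^2/(2\sqrt{n\ell})$ this gives $g(z_0)\le1+1/(2m)$. Hence $[z^k]g^{2m}\le ez_0^{-k}$, and this coefficient vanishes for $k=1$.

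Finally, $\mathbb E\langle u,u'\rangle^{2k}\le(2k-1)!!/r^k\le(k/r)^k$. The sum in (9) is therefore at most $e\sum_{k=2}^d\eta^k\le2e\eta^2\le9\eta^2$. ∎

## References

[1] Q. Yu, Y.-H. Dai, and X. Zhang, "Hyperspectral anomaly detection via group sparse low-rank tensor factorization with automatic anomaly grouping," arXiv:2609.08121, 2026.

[2] J. Sheng, X. Li, and S. Chen, "Turbo-GoDec: Exploiting the cluster sparsity prior for hyperspectral anomaly detection," arXiv:2601.12337, 2026.

[3] H. Kuroda and D. Kitahara, "Block-sparse recovery with optimal block partition," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[4] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[5] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

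[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[7] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *Proc. NeurIPS*, 2014.

[9] F. Ong and M. Lustig, "Beyond low rank + sparse: Multiscale low rank matrix decomposition," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[10] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[12] S. B. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," in *Proc. STOC*, 2018.

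[13] P. K. Kothari, J. Steinhardt, and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," in *Proc. STOC*, 2018.

[14] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012.

[15] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, 1981.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

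[20] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.
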